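# Quantum Closeness Testing beyond the $l^2$-Distance: Tight Bounds and a Threshold at the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Luo showed that $O(1/\epsilon)$ purified quantum queries decide whether two distributions are equal or $\epsilon$-far in $l^2$-distance, whatever the domain size. Their circuit also handles the root-mean-square difference in expectation of any family of bounded test functions. We determine how far this extends when the mean square is replaced by the $\alpha$-th power mean. For fixed $\alpha\ge1$, in the worst case over domains and test functions, the quantum query complexity of distinguishing equal distributions from $\epsilon$-far ones is $\Theta(1/\epsilon)$ for $\alpha<4$, $\Theta(\epsilon^{-1}\log^{1/4}(1/\epsilon))$ for $\alpha=4$, and $\Theta(\epsilon^{-2\alpha/(\alpha+4)}\log^{-(\alpha-4)/(\alpha+4)}(1/\epsilon))$ for $\alpha>4$. For matrix-valued test functions and normalized Schatten norms, the bound $O(1/\epsilon)$ fails for every $\alpha>2$.

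## 1 Introduction

Deciding whether two unknown distributions agree is a basic task in statistics, and quantum access to the distributions often reduces its cost. The cleanest example is the $l^2$-distance. Classical testers need $\Theta(1/\epsilon^2)$ samples, while Li and Luo [1], improving on Gilyén and Li [2], gave a quantum tester with $O(1/\epsilon)$ queries.

That bound is optimal already for two coins, so what remains to be improved is the strength of the distance. The circuit of [1] writes the difference of two distributions into the amplitudes of a state, and it therefore measures a Hilbert-space norm. In this article we ask whether $O(1/\epsilon)$ queries suffice for stronger distances with the same classical cost. On the scale of $L^\alpha$-norms, we show that they do exactly when $\alpha<4$.

### 1.1 Query-access model and problem statements

Let $p,q$ be distributions on $[n]$. We use the access model of [1, 2].

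**Definition 1 (Purified quantum query-access).** An oracle for $p$ is a unitary $U_p$ with
$$U_p|0\rangle_A|0\rangle_B=\sum_i\sqrt{p_i}\,|\phi_i\rangle_A|i\rangle_B$$
for some unknown orthonormal states $|\phi_i\rangle$. A query is one use of $U_p$, $U_p^\dagger$, or a controlled version of either.

**Definition 2 ($L^\alpha$-distance).** A test family consists of functions $f_1,\dots,f_M:[n]\to[-1,1]$ and positive weights $\mu_j$ summing to one. For $\alpha\ge1$, put
$$d_\alpha(p,q)=\Big(\sum_{j=1}^M\mu_j\,|\mathbb E_pf_j-\mathbb E_qf_j|^\alpha\Big)^{1/\alpha}.$$

These distances are nondecreasing in $\alpha$. If the family consists of all sign functions with equal weights, then $d_2(p,q)=\|p-q\|_2$. Threshold functions give $L^\alpha$-distances between cumulative distribution functions. Translates of a bounded kernel give distances of the kind used for two-sample testing in [9].

**Definition 3 ($L^\alpha$-closeness testing).** Given a test family, $\epsilon\in(0,1/2]$ and oracles for $p,q$, decide with probability at least $2/3$ whether $p=q$ or $d_\alpha(p,q)\ge\epsilon$. We write $Q_\alpha(\epsilon)$ for the least number of queries that suffices for every $n$ and every test family.

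The method of [1] settles $\alpha\le2$. Take any vectors $\Phi(i)$ of norm at most one, and replace the copy gate of that paper by a gate that prepares $\Phi(i)$ in a flagged subspace. The circuit then produces $\frac12\sum_i(p_i-q_i)\Phi(i)$, whose norm can be tested by amplitude estimation. The choice $\Phi(i)=(\sqrt{\mu_j}f_j(i))_j$ gives $Q_2(\epsilon)=O(1/\epsilon)$.

For $\alpha>2$, the inequality $d_\alpha^\alpha\le2^{\alpha-2}d_2^2$ yields $O(\epsilon^{-\alpha/2})$ queries, and no fixed choice of $\Phi$ does better. To see this, let $p$ be uniform on $\{\pm1\}^M$, take $f_j(x)=x_j$ with equal weights, and let $q^{(j)}$ be $p$ conditioned on $x_j=1$. Then $d_\alpha(p,q^{(j)})=M^{-1/\alpha}$. By Bessel's inequality, $\|\mathbb E_p\Phi-\mathbb E_{q^{(j)}}\Phi\|\le M^{-1/2}$ for some $j$.

### 1.2 Contributions

Throughout, $\alpha$ is fixed and implied constants may depend on it. Define
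$$T_\alpha(\epsilon)=\begin{cases}\epsilon^{-1},&1\le\alpha<4,\\[2pt] \epsilon^{-1}\log^{1/4}(1/\epsilon),&\alpha=4,\\[2pt] \epsilon^{-\frac{2\alpha}{\alpha+4}}\,\log^{-\frac{\alpha-4}{\alpha+4}}(1/\epsilon),&\alpha>4.\end{cases}$$

**Theorem 1.** For every test family, Algorithm 1 makes $O(T_\alpha(\epsilon))$ queries. It always outputs CLOSE if $p=q$, and it outputs FAR with probability at least $2/3$ if $d_\alpha(p,q)\ge\epsilon$.

**Theorem 2.** $Q_\alpha(\epsilon)=\Omega(T_\alpha(\epsilon))$. This holds even when the domain is $\{\pm1\}^M$ with $M\le\mathrm{poly}(1/\epsilon)$, the test functions are the coordinates, and $p$ is known to be uniform.

Theorem 1 counts only queries, and its completeness condition is $p=q$. Unlike [1], we do not give a robust tester, that is, one that also accepts all sufficiently close pairs. The lower bounds do apply to robust testers.

The threshold moves when the test functions do not commute. For a known map $F$ from $[n]$ to $D\times D$ matrices of operator norm at most one, put
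$$s_\alpha(p,q)=\big(D^{-1}\operatorname{tr}|\mathbb E_pF-\mathbb E_qF|^\alpha\big)^{1/\alpha}.$$
Real diagonal matrices recover Definition 2 with equal weights.

**Theorem 3.** For $\alpha>2$, deciding whether $p=q$ or $s_\alpha(p,q)\ge\epsilon$ requires $\Omega(\epsilon^{-4\alpha/(3\alpha+2)})$ queries in the worst case over $n$, $D$ and $F$.

**Corollary 4.** The bound $O(1/\epsilon)$ holds uniformly over all test families if and only if $\alpha<4$. It holds uniformly over all maps $F$ if and only if $\alpha\le2$.

*Proof.* The first claim follows from Theorems 1 and 2. For $\alpha\le2$, use $s_\alpha\le s_2$ and the circuit above with $\Phi=F/\sqrt D$. For $\alpha>2$, the exponent in Theorem 3 exceeds one. ∎

**Table 1.** Worst-case complexity of $L^\alpha$-closeness testing.

| | $2<\alpha<4$ | $\alpha=4$ | $\alpha>4$ |
|---|---|---|---|
| Classical sampling | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
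| Circuit of [1] | $O(\epsilon^{-\alpha/2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-\alpha/2})$ |
| Standard tools (Section 1.4) | $\tilde O(\epsilon^{-\frac{2\alpha}{\alpha+2}})$ | $\tilde O(\epsilon^{-4/3})$ | $\tilde O(\epsilon^{-\frac{2\alpha}{\alpha+2}})$ |
| Two-coin lower bound [2] | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-1})$ |
| This work | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1}\log^{\frac14}\frac1\epsilon)$ | $\Theta(\epsilon^{-\frac{2\alpha}{\alpha+4}}\log^{-\frac{\alpha-4}{\alpha+4}}\frac1\epsilon)$ |

### 1.3 Techniques

The tester holds about $T$ samples, all tilted by the same random combination of test functions. If $p=q$, this state is stationary for a walk that resamples the tilt or one of the samples. If $f_j$ has bias $h$, the stationary weight grows exponentially as the coefficient of $f_j$ moves past $1/(Th)$, and the walk detects this.

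A rough count explains the exponent four. A tilt of bounded variance can contain $(Th)^2$ coefficients of size $1/(Th)$. A quantum walk of $T$ steps has the effect of renewing them $(Th)^2$ times, so it inspects $(Th)^4$ test functions. We handle all values of $h$ together by drawing the coefficients from a power law, whose variance diverges logarithmically at $\alpha=4$. The implementation uses quantum rejection sampling [17] and the square-root speedup for spectral gaps [18, 19]. The analysis is a flow argument in the spirit of [20].

For the lower bounds, we put random phases in the oracle and pass to their Fourier basis, as in the recording method [21]. We then run a hybrid argument [22] after reweighting the state by a truncated likelihood ratio. An exponential moment bound, similar in spirit to the multiplicative adversary method [23], limits the number of coordinates at which truncation occurs.

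### 1.4 Related works on distribution testing

Quantum closeness testing was initiated in [4] and developed in [5, 2, 1, 3]. Later work treats uniformity testing [6] and small error probabilities [7]. Classically, distances between mean embeddings underlie kernel two-sample tests [8] and their $L^\alpha$ variants [9]. For every finite $\alpha$, empirical means estimate $d_\alpha$ from $O(1/\epsilon^2)$ samples, by Hoeffding's inequality. Quantum algorithms that output a whole mean vector lose their advantage in high dimension [10, 11].

For $\alpha>2$, the best bound we know how to obtain from published tools is the following. For some dyadic $h\ge\epsilon/4$, the test functions of bias at least $h$ have weight $\tilde\Omega((\epsilon/h)^\alpha)$. Amplitude estimation inside Grover search [14] finds one with $\tilde O((h/\epsilon)^{\alpha/2}/h)$ queries, and sampling does so with $\tilde O(h^{-2})$. Using the cheaper method for each $h$ gives the third row of Table 1.

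Among general lower-bound methods, sample-to-query lifting [12] gives the square root of the sample complexity, which here is only $\Omega(1/\epsilon)$. Quantum moment matching [13] is designed for label-invariant properties.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $e_j$ for a standard basis vector. The letter $C$ denotes a constant that may change between occurrences. We need the following form of amplitude amplification [14, 15, 16].

**Lemma 5.** Suppose a circuit rejects each state $|\Psi\rangle$ with probability $\langle\Psi|\mathsf E|\Psi\rangle$. For every integer $t\ge1$, there is a procedure using the circuit and its inverse $O(t)$ times that rejects with probability at least $\frac14\langle\Psi|\min(1,t^2\mathsf E)|\Psi\rangle$. It never rejects if $\mathsf E|\Psi\rangle=0$.

*Proof.* Choose $k\in\{0,\dots,t-1\}$ uniformly. Apply $k$ rounds of amplification, reflecting about the rejecting subspace and about the initial state of the ancillas. By Jordan's lemma, the eigenspaces of $\mathsf E$ contribute separately. An eigenvalue $\sin^2\varphi$, with $\varphi\in[0,\pi/2]$, gives rejection probability
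$$\frac1t\sum_{k<t}\sin^2((2k+1)\varphi)=\frac12-\frac{\sin4t\varphi}{4t\sin2\varphi}.$$
For $\varphi\le\pi/(4t)$, the left side is at least $4t^2\varphi^2/\pi^2$. For larger $\varphi$, either $t\sin2\varphi\ge1$ or $\sin4t\varphi\le0$, so the probability is at least $1/4$. ∎

## 3 Quantum Algorithm

This section proves Theorem 1. Put $\delta_j=\mathbb E_pf_j-\mathbb E_qf_j$.

**Labelled samples.** Choose a uniform sign $b$. Draw $i$ from $p$ if $b=1$ and from $q$ otherwise. Then draw independent signs $y_j$ with means $f_j(i)$. Let $r$ be the law of $z=(b,y)$. We have $\mathbb E_r[by_j]=\delta_j/2$, and $b$ is independent of $y$ if $p=q$. Two queries implement a unitary $U$ with
$$U|0\rangle=|\psi\rangle=\sum_z\sqrt{r(z)}\,|z\rangle|g_z\rangle$$
for some unit vectors $|g_z\rangle$.

**Parameters.** For a power of two $K$, let
$$\ell_0=1+\Big\lfloor\frac{\sqrt{\ln K}}6\Big\rfloor,\qquad \Lambda=\sum_{\ell=\ell_0}^K\ell^{3-\alpha},\qquad \lambda_\ell=\frac{K^2\ell^{1-\alpha}}{4\Lambda}.$$
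Fix the smallest such $K$ satisfying
$$K^2\epsilon\ge512,\qquad K^{4+\alpha}\epsilon^\alpha\ge\Lambda.\tag{1}$$
For $\alpha<4$, $\alpha=4$ and $\alpha>4$, the sum $\Lambda$ is respectively $O(K^{4-\alpha})$, $O(\ln K)$ and $O((\ln K)^{-(\alpha-4)/2})$. Hence $K^2=O(T_\alpha(\epsilon))$.

Splitting a test function into copies that share its weight does not change $d_\alpha$. We may therefore assume from the outset that $2\mu_j\sum_\ell\lambda_\ell\le1/2$ for all $j$. Let $\pi$ be the law of a vector $\theta\in\mathbb Z^M$ with independent coordinates, where
$$\Pr[\theta_j=\ell]=\Pr[\theta_j=-\ell]=\mu_j\lambda_\ell\qquad(\ell_0\le\ell\le K)$$
and the remaining mass is at zero. Then $\mathbb E\|\theta\|^2=K^2/2$.

**Tilted samples.** Define
$$u_\theta(z)=1+\frac b2\sin\frac{\theta\cdot y}K,\qquad Z_\theta=\mathbb E_ru_\theta,\qquad r_\theta=\frac{r\,u_\theta}{Z_\theta}.$$
Both $u_\theta$ and $Z_\theta$ lie in $[1/2,3/2]$. Let $R_\theta$ be multiplication by $\sqrt{u_\theta(z)}$, and put $|\psi_\theta\rangle=R_\theta|\psi\rangle/\sqrt{Z_\theta}$.

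**The check.** We work with a register for $\theta\in\operatorname{supp}\pi$ and $N$ sample registers. Let $\Pi$ be the projector that, controlled on $\mathbf z=(z_1,\dots,z_N)$, projects the first register onto the line spanned by
$$\sum_\theta\Big(\pi(\theta)\prod_{i=1}^Nu_\theta(z_i)\Big)^{1/2}|\theta\rangle.$$
Measuring $\Pi$ needs no queries.

The circuit CHECK does one of the following, each with probability $1/2$.

- It rejects on the outcome $I-\Pi$.
- It picks a sample register uniformly and applies the contraction $R_\theta^{-1}/\sqrt2$ using an ancilla, accepting if this fails. It then applies $U^\dagger$ and rejects if the register is nonzero.

Thus CHECK makes $O(1)$ queries, and its rejection operator is
$$\mathsf E=\frac12(I-\Pi)+\frac1{4N}\sum_{i=1}^N\sum_\theta|\theta\rangle\langle\theta|\otimes\big(R_\theta^{-1}(I-|\psi\rangle\langle\psi|)R_\theta^{-1}\big)_i .$$

> **Algorithm 1.** Quantum tester for $L^\alpha$-closeness.
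>
> **Input:** a test family, $\epsilon$, and oracles $U_p,U_q$.
>
> **Output:** CLOSE or FAR.
>
> **Procedure:** For each $m=1,2,4,\dots,K/2$, apply Lemma 5 to TEST$(m)$ with $t=\lceil m^{7/4}\rceil$, and repeat this a sufficiently large constant number of times. Output FAR if any run rejects, and CLOSE otherwise.
>
> **Subroutine** TEST$(m)$, with $N=(K/m)^2$:
>
> 1. Prepare $\sum_\theta\sqrt{\pi(\theta)}|\theta\rangle$.
> 2. In each of $N$ sample registers, apply $U$, mark success with amplitude $\sqrt{u_\theta(z)}/2$, and perform one round of amplitude amplification. Reject unless all $N$ registers are marked as successful.
> 3. Apply Lemma 5 to CHECK with $t=N$, and reject if it rejects.

The unnormalized state that survives Step 2 is
$$|\Psi_0\rangle=\sum_\theta\sqrt{\pi(\theta)}\,H_0(\theta)|\theta\rangle|\psi_\theta\rangle^{\otimes N},\qquad H_0(\theta)=\sin^N\!\Big(3\arcsin\frac{\sqrt{Z_\theta}}2\Big)\in[0,1].\tag{2}$$

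The first lemma turns the rejection probability into a statement about functions of $\theta$.

**Lemma 6.** Suppose TEST$(m)$ rejects with probability $\rho$. There are functions $H(\theta)$ and $F(\mathbf z)$ such that, with
$$G(\theta)=Z_\theta^{-N/2}H(\theta),\qquad V(\theta)=Z_\theta^{N/2}\Big(\mathbb E_{\mathbf z\sim r_\theta^{\otimes N}}|G(\theta)-F(\mathbf z)|^2\Big)^{1/2},$$
the function $\Delta=|H-1|+\sqrt N\,V$ satisfies $\mathbb E_\pi\Delta^2\le C\rho$.

*Proof.* Let $\Psi_1$ be the projection of $\Psi_0$ onto the eigenspaces of $\mathsf E$ with eigenvalue at most $N^{-2}$. Lemma 5 gives
$$\|\Psi_1-\Psi_0\|^2+N^2\langle\Psi_1|\mathsf E|\Psi_1\rangle\le4\rho .$$
Let $P=\sum_\theta|\theta\rangle\langle\theta|\otimes(|\psi_\theta\rangle\langle\psi_\theta|)^{\otimes N}$. Since $\|R_\theta\|^2\le3/2$, we have
$$R_\theta^{-1}(I-|\psi\rangle\langle\psi|)R_\theta^{-1}\succeq\tfrac23(I-|\psi_\theta\rangle\langle\psi_\theta|).$$
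Consequently $\mathsf E\succeq\frac12(I-\Pi)+\frac1{6N}(I-P)$.

Put $\Psi=P\Psi_1$. This vector has the form (2) with some function $H$ in place of $H_0$. Since $P\Psi_0=\Psi_0$, we have $\mathbb E_\pi|H-H_0|^2\le4\rho$. Step 2 gives $\mathbb E_\pi(1-H_0)^2\le1-\mathbb E_\pi H_0^2\le\rho$. Hence $\mathbb E_\pi|H-1|^2\le9\rho$.

The coefficient of $|\theta\rangle\bigotimes_i|z_i\rangle|g_{z_i}\rangle$ in $\Psi$ is
$$G(\theta)\Big(\pi(\theta)\prod_ir(z_i)u_\theta(z_i)\Big)^{1/2}.$$
In $\Pi\Psi$, the factor $G(\theta)$ is replaced by a function $F(\mathbf z)$. Therefore
$$\mathbb E_\pi V^2=\|(I-\Pi)\Psi\|^2\le2\|(I-\Pi)\Psi_1\|^2+2\|(I-P)\Psi_1\|^2\le C\rho/N.\qquad∎$$

For the next two lemmas, assume $d_\alpha(p,q)\ge\epsilon$. Let $J=\{j:|\delta_j|\ge\epsilon/2\}$, and let $\tau$ be the distribution on $J$ proportional to $\mu_j|\delta_j|^\alpha$. The indices outside $J$ contribute at most $\epsilon^\alpha/2$ to $d_\alpha^\alpha$, so
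$$\tau_j\le2\mu_j|\delta_j|^\alpha/\epsilon^\alpha.\tag{3}$$
Let $\pi_j$ be $\pi$ conditioned on $\theta_j=0$. A *random pair* $(j,\theta)$ is obtained by drawing $j\sim\tau$ and then $\theta\sim\pi_j$.

Because $y_j=\pm1$, we have the exact formula
$$Z_{\theta+\ell e_j}=1+A(\theta)\cos\frac\ell K+B_j(\theta)\sin\frac\ell K,\tag{4}$$
where
$$A(\theta)=\tfrac12\mathbb E_r\Big[b\sin\frac{\theta\cdot y}K\Big],\qquad B_j(\theta)=\tfrac12\mathbb E_r\Big[by_j\cos\frac{\theta\cdot y}K\Big].$$
Call a pair *$m$-steep* if $A(\theta)\le0$ and $|B_j(\theta)|\ge m^2|\delta_j|/16$.

**Lemma 7.** For some $m\in\{1,2,4,\dots,K/2\}$, a random pair is $m$-steep with probability at least $m^{-7/3}/20$.

*Proof.* For every $y$, independence and symmetry give
$$\mathbb E_{\pi_j}\cos\frac{\theta\cdot y}K=\prod_{k\ne j}\mathbb E\cos\frac{\theta_k}K\ge1-\frac{\mathbb E\|\theta\|^2}{2K^2}=\frac34 .$$
The product does not depend on $y$, so $|\mathbb E_{\pi_j}B_j|\ge3|\delta_j|/16$. Thus $\omega=16|B_j(\theta)|/|\delta_j|$ has mean at least $3$.

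Summing over powers of two, we have $\omega\le1+\sum_m4m^2\,\mathbf 1[\omega\ge m^2]$. Since $\frac4{10}\sum_mm^{-1/3}<2$, some $m$ satisfies $\Pr[\omega\ge m^2]\ge m^{-7/3}/10$. As $\omega\le16/\epsilon$, condition (1) forces $m\le K/2$.

Finally, the map $\theta\mapsto-\theta$ preserves $\pi_j$ and $B_j$, and changes the sign of $A$. Requiring $A\le0$ therefore loses at most a factor of two. ∎

**Lemma 8.** Let $\Delta$ be given by Lemma 6 for TEST$(m)$, and put $\kappa_j=K|\delta_j|/128$. Every $m$-steep pair satisfies
$$1\le C\Delta(\theta)+\frac CK\sum_{\ell_0\le|\ell|\le K}e^{-\kappa_j|\ell|}\,\Delta(\theta+\ell e_j).\tag{5}$$

*Proof.* Write $\theta^\ell=\theta+\operatorname{sign}(B_j(\theta))\,\ell e_j$ for $\ell_0\le\ell\le K$. Since $A(\theta)\le0$, we have $Z_\theta\le1$, and (4) gives $Z_{\theta^\ell}/Z_\theta\ge1+|B_j(\theta)|\ell/(2K)$. Using $\ln(1+s)\ge s/2$ on $[0,1]$ and $N=K^2/m^2$, we obtain
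$$(Z_\theta/Z_{\theta^\ell})^{N/2}\le e^{-\kappa_j\ell}.\tag{6}$$

Next suppose that $\theta',\theta''\in\operatorname{supp}\pi$ differ in one coordinate, by $s\le K$. Then $|u_{\theta'}-u_{\theta''}|\le s/(2K)$, and so $|r_{\theta''}/r_{\theta'}-1|\le3s/K$ on the support of $r$. The likelihood ratio of $r_{\theta''}^{\otimes N}$ to $r_{\theta'}^{\otimes N}$ therefore has second moment at most $(1+9s^2/K^2)^N\le e^{9s^2/m^2}$.

Average the inequality
$$|G(\theta')-G(\theta'')|\le|G(\theta')-F(\mathbf z)|+|G(\theta'')-F(\mathbf z)|$$
over $\mathbf z\sim r_{\theta''}^{\otimes N}$. The Cauchy–Schwarz inequality gives
$$|G(\theta')-G(\theta'')|\le e^{9s^2/(2m^2)}Z_{\theta'}^{-N/2}V(\theta')+Z_{\theta''}^{-N/2}V(\theta'').\tag{7}$$

Choose an endpoint $\ell^*\in\{K/2+1,\dots,K\}$. Consider the path that starts at $\theta$ and visits, in increasing order, all $\theta^\ell$ with $\ell_0\le\ell\le\ell^*$ and $\ell\equiv\ell^*\pmod m$. Every step after the first has $s=m$. The first has $s\le\sqrt{\ln K}/6+m$, so its exponential factor in (7) is at most
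$$e^9K^{1/(4m^2)}\le e^9K/m=e^9\sqrt N.$$
Here we used $K^{1/4}\le K/m$ when $m\le\sqrt K$, and $K^{1/(4K)}\le2\le K/m$ otherwise.

Sum (7) along the path, multiply by $Z_\theta^{N/2}$, and apply (6). This yields
$$|H(\theta)|\le e^{-\kappa_j\ell^*}|H(\theta^{\ell^*})|+C\sqrt N\,V(\theta)+C\sum_{\ell\text{ visited}}e^{-\kappa_j\ell}V(\theta^\ell).$$
By (1), $\kappa_j\ell^*\ge1$. Hence
$$\tfrac12\le C\Delta(\theta)+e^{-\kappa_j\ell^*}|H(\theta^{\ell^*})-1|+C\sum_{\ell\text{ visited}}e^{-\kappa_j\ell}V(\theta^\ell).$$
Now average over a uniform $\ell^*$. Each $\ell$ is the endpoint with probability at most $2/K$. Since $m$ divides $K/2$, it is visited with probability at most $1/m=\sqrt N/K$. This proves (5). ∎

*Proof of Theorem 1.* If $p=q$, then $Z_\theta=H_0(\theta)=1$ for all $\theta$. Step 2 never rejects, and both terms of $\mathsf E$ annihilate $\Psi_0$. The output is always CLOSE.

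Suppose $d_\alpha(p,q)\ge\epsilon$, and fix $m$ from Lemma 7. We will average (5) over steep pairs, so we need to bound the weight that the paths place on each point. For $j\in J$, define
$$X_j(\theta)=\frac{\tau_j\,e^{-\kappa_j|\theta_j|}}{K\mu_j\lambda_{|\theta_j|}}\quad\text{if }\theta_j\ne0,$$
and $X_j(\theta)=0$ otherwise. These variables are independent under $\pi$, and $\mathbb E_\pi X_j\le2\tau_j$. We have $\sum_{\ell\ge1}\ell^{\alpha-1}e^{-2\kappa\ell}\le C\kappa^{-\alpha}$ for all $\kappa>0$. Together with (3) and (1), this gives
$$\mathbb E_\pi X_j^2\le\frac{C\tau_j^2\Lambda}{\mu_jK^4\kappa_j^\alpha}\le\frac{C\tau_j\Lambda}{K^{4+\alpha}\epsilon^\alpha}\le C\tau_j.\tag{8}$$
Thus $Y=\sum_jX_j$ has second moment at most a constant $C_1\ge1$, under $\pi$ and under every $\pi_j$.

Put $\gamma_0=m^{-7/3}/40$ and $Y_0=\sqrt{C_1/\gamma_0}$. Let $\mathcal G$ be the set of $m$-steep pairs with $Y(\theta)\le Y_0$, and let $\gamma$ be its probability. Lemma 7 and Markov's inequality give $\gamma\ge\gamma_0$.

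Write $\theta^{-j}$ for $\theta$ with coordinate $j$ set to zero, and let
$$Y'(\theta)=\sum_jX_j(\theta)\,\mathbf 1[(j,\theta^{-j})\in\mathcal G].$$
Whenever the $j$-th term is nonzero, $Y'\le X_j+Y_0$. Since $\theta_j$ and $\theta^{-j}$ are independent, (8) gives
$$\mathbb E_\pi Y'^2\le\sum_j\Pr_{\pi_j}[(j,\theta)\in\mathcal G]\,\big(\mathbb E_\pi X_j^2+Y_0\,\mathbb E_\pi X_j\big)\le CY_0\gamma.$$

Sum (5) over $\mathcal G$ with weights $\tau_j\pi_j(\theta)$. Use $\pi_j\le2\pi$ for the first term and $\pi(\theta+\ell e_j)=\pi_j(\theta)\mu_j\lambda_{|\ell|}$ for the second. By the Cauchy–Schwarz inequality,
$$\gamma\le C\sqrt{\gamma\,\mathbb E_\pi\Delta^2}+C\,\mathbb E_\pi[Y'\Delta]\le C\sqrt{Y_0\gamma\,\mathbb E_\pi\Delta^2}.$$
By Lemma 6, TEST$(m)$ rejects with probability $\Omega(\gamma/Y_0)=\Omega(m^{-7/2})$. Lemma 5 raises this to a positive constant, and the repetitions raise it to $2/3$.

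**Complexity.** TEST$(m)$ makes $O(K^2/m^2)$ queries. The total is $O(K^2\sum_mm^{-1/4})=O(K^2)=O(T_\alpha(\epsilon))$. ∎

## 4 Lower Bounds

Let $p$ be uniform on $\mathcal X=\{\pm1\}^M$. For $a\in\mathbb R^M$, define
$$q_a(x)=p(x)\prod_j\frac{e^{a_jx_j}}{\cosh a_j}.$$
Under $q_a$, the coordinates are independent with means $\tanh a_j$.

Given a query budget $T$, fix $k\in[M]$ with $\binom Mk5^k\le e^T$. Call $S\in\mathbb Z^M$ *typical* if its $k$ largest entries in absolute value have Euclidean norm at most $11T$. Both lower bounds rest on the following lemma.

**Lemma 9.** Let $a$ be a finitely supported random vector with $\|a\|_1\le1$. Let $g_a:\mathbb Z^M\to\mathbb R$ satisfy $g_a(0)=0$, $|g_a(S)|\le T/2$ for $\|S\|_\infty\le2T$, and
$$\mathrm{err}_a(S):=\max_{x\in\mathcal X}|g_a(S+x)-g_a(S)-a\cdot x|\le1.$$
Suppose that for every typical $S$, the variable $w=e^{g_a(S)/2}$ satisfies

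- (i) $\mathbb E_a(w-1)^2\le\eta$;
- (ii) $\mathbb E_a\big[w^2(\|a\|^4+\mathrm{err}_a(S)^2)\big]\le\eta/T^2$;
- (iii) $\big\|\mathbb E_a[w^2aa^{\mathsf T}]\big\|\le\eta/T^2$.

If $\eta$ is a sufficiently small constant and $T$ is sufficiently large, no $T$-query tester accepts $(p,p)$ and rejects every $(p,q_a)$, each with probability at least $2/3$.

*Proof.* **The oracle.** Fix a known oracle for the first distribution. For the second, let $A$ have basis $\{|0\rangle\}\cup\{|x\rangle:x\in\mathcal X\}$. Abbreviate $|0\rangle_A|0\rangle_B$ by $|\bot\rangle$ and $|x\rangle_A|x\rangle_B$ by $|x\rangle$. With independent uniform phases $\vartheta_x$, use the oracle
$$I-|v\rangle\langle v|,\qquad |v\rangle=|\bot\rangle-\sum_x\sqrt{q_a(x)}\,e^{i\vartheta_x}|x\rangle.$$
It is self-inverse and satisfies Definition 1.

Purify the phases and take their Fourier transform. This gives a register with basis $c\in\mathbb Z^{\mathcal X}$, initially $c=0$, on which $e^{i\vartheta_x}$ acts as $c\mapsto c+e_x$. The oracle becomes
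$$O_a=I-\sum_c|v_{a,c}\rangle\langle v_{a,c}|,\qquad |v_{a,c}\rangle=|\bot,c\rangle-\sum_x\sqrt{q_a(x)}\,|x,c+e_x\rangle.$$
The *block* $c$ is the span of $|\bot,c\rangle$ and all $|x,c+e_x\rangle$. The blocks are mutually orthogonal and invariant, and $O_a$ is the identity outside them.

Put $S(c)=\sum_xc_xx\in\mathbb Z^M$. A query changes $c$ by at most $2$ in $l^1$-norm, so $\|S\|_\infty\le2T$ throughout every block involved in a query. Defer all measurements, and let $\Psi_t^a$ be the state after $t$ queries to $O_a$ and the gates that follow them.

**Atypical blocks have small weight.** For a unit vector $u\in\mathbb R^M$, let $W$ be multiplication by $e^{u\cdot S(c)/2}$. It commutes with all gates other than queries. Since $\mathbb E_pe^{\pm u\cdot x}\le\sqrt e$, on each block we have
$$\|WO_0W^{-1}\|\le1+\|Wv_{0,c}\|\,\|W^{-1}v_{0,c}\|\le2+\sqrt e<4.$$
The same bound holds for a controlled query. Hence measuring $c$ in $\Psi_t^0$ gives $\mathbb Ee^{u\cdot S(c)}\le16^T$.

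Take a $1/2$-net of size at most $5^k$ on the unit sphere of each set of $k$ coordinates. There are at most $e^T$ net points in total. Except with probability $e^T16^Te^{-5T}\le e^{-T}$, they all satisfy $u\cdot S(c)\le5T$, and then the $k$ largest entries of $S(c)$ have norm at most $10T$.

Passing from the register value to the block index changes this norm by at most $\sqrt k\le T$. Thus the blocks with atypical $S(c)$ have total squared amplitude at most $e^{-T}$ in each $\Psi_t^0$.

**The hybrid.** Let $W_a$ be multiplication by $e^{g_a(S(c))/2}$. It fixes the initial state, so telescoping gives
$$\|\Psi_T^a-\Psi_T^0\|\le\|(W_a-I)\Psi_T^0\|+\sum_{t<T}\|(O_aW_a-W_aO_0)\Psi_t^0\|.\tag{9}$$
For a controlled query, only the active branch contributes to the corresponding term.

Fix a block $c$, and write $S=S(c)$, $w=e^{g_a(S)/2}$ and $w_x=e^{g_a(S+x)/2}$. On this block,
$$O_aW_a-W_aO_0=|\xi\rangle\langle v_{0,c}|-|v_{a,c}\rangle\langle\zeta|,$$
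where $\xi=W_av_{0,c}-wv_{a,c}$ and $\zeta=W_av_{a,c}-wv_{0,c}$. Their $\bot$ components vanish, and
$$\xi_x=w\sqrt{q_a(x)}-w_x\sqrt{p(x)},\qquad \zeta_x=w\sqrt{p(x)}-w_x\sqrt{q_a(x)}.$$

Factor out $w\sqrt{p(x)}$. The remaining exponents are bounded, $\sum_j\ln\cosh a_j\le\|a\|^2/2$, and $\mathbb E_p(a\cdot x)^4\le3\|a\|^4$. Taylor expansion therefore gives
$$\|\xi\|+\Big\|\zeta+w\sum_ja_j\chi_j\Big\|\le Cw\big(\|a\|^2+\mathrm{err}_a(S)\big),$$
where the vectors $\chi_j=(\sqrt{p(x)}\,x_j)_x$ are orthonormal. On a typical block, (ii) and (iii) now imply
$$\mathbb E_a\|\xi\|^2+\big\|\mathbb E_a|\zeta\rangle\langle\zeta|\big\|\le C\eta/T^2.$$

The state $\Psi_t^0$ does not depend on $a$, and $\|v_{a,c}\|^2=2$. On atypical blocks, $\|O_aW_a-W_aO_0\|\le2e^{T/4}$. Summing over the blocks gives
$$\mathbb E_a\|(O_aW_a-W_aO_0)\Psi_t^0\|^2\le C\eta/T^2+4e^{-T/2}.$$
Similarly, (i) gives $\mathbb E_a\|(W_a-I)\Psi_T^0\|^2\le\eta+e^{-T/2}$.

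By (9), the average acceptance probabilities in the two cases differ by $O(\sqrt\eta+Te^{-T/4})$. This is less than $1/3$. ∎

*Proof of Theorem 2.* For $\alpha<4$, take $M=1$. A fair sign and a sign of mean $\epsilon$ have oracles at operator distance $O(\epsilon)$. The usual hybrid argument gives $\Omega(1/\epsilon)$.

Now let $\alpha\ge4$. Fix a small constant $\eta$, let $T$ be large, and set
$$(h,L)=\begin{cases}\big(T^{-2/3},\ \lfloor\frac18\log_2T\rfloor\big),&\alpha=4,\\[2pt] \big(\sqrt{\eta/(12T\ln T)},\ 1\big),&\alpha>4.\end{cases}$$
Let $M$ be the least multiple of $16^L$ that is at least $(hT)^4/(\eta L)$. In both cases, for large $T$,
$$T\le M\le T^2,\qquad 8^Lh\le1,\qquad 16^L\le T/2,\qquad 4^Lh^2T\ln(5M)\le\eta.\tag{10}$$

**The hard instances.** Choose $i\in\{0,\dots,L-1\}$ uniformly, and put $h_i=2^{-i}h$ and $\beta_i=16^i/M$. Partition $[M]$ into $16^i$ equal groups. Independently in each group, choose one coordinate $j$ uniformly and set $a_j=\pm h_i$ with a uniform sign. All other entries of $a$ are zero.

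For the coordinate functions with equal weights,
$$d_\alpha(p,q_a)=\beta_i^{1/\alpha}\tanh h_i\ge\tfrac12hM^{-1/\alpha}=\begin{cases}\Omega\big(T^{-1}(\ln T)^{1/4}\big),&\alpha=4,\\[2pt] \Omega\big(T^{-\frac{\alpha+4}{2\alpha}}(\ln T)^{-\frac{\alpha-4}{2\alpha}}\big),&\alpha>4.\end{cases}\tag{11}$$

We apply Lemma 9 with $k=\lfloor T/\ln(5M)\rfloor$ and
$$g_a(S)=\sum_j\operatorname{clip}(a_jS_j),$$
where clip truncates to $[-1,1]$. By (10), $|g_a|\le T/2$ and $\mathrm{err}_a\le\|a\|_1\le1$.

Fix a typical $S$. Every entry outside the largest $k$ satisfies $S_j^2\le121T^2/k\le242T\ln(5M)$. Hence $\|S\|^2\le363MT\ln(5M)$, and (10) gives
$$\|a\|^2\le\eta/T,\qquad \beta_ih_i^2\le\eta/T^2,\qquad \beta_ih_i^2\|S\|^2\le363\eta.\tag{12}$$
Let $k_i$ be the number of $j$ with $|S_j|>1/(2h_i)$. For small $\eta$, all these entries are among the largest $k$. Summing a geometric series for each such entry gives
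$$\sum_{i<L}\frac{k_i}{h_i^2}\le\frac{16}3(11T)^2.\tag{13}$$
This bound is shared by all $L$ scales, which is the source of the logarithm at $\alpha=4$.

**Condition (i).** Condition on $i$. Then $w^2$ is a product of independent factors, one for each group. The factor of a group has mean
$$\beta_i\sum_j\cosh(\operatorname{clip}(h_iS_j))\in\Big[1,\ 1+\beta_ih_i^2\sum_jS_j^2\Big],$$
where the sums run over the group. By (12), $\mathbb Ew^2\le e^{363\eta}$. Sign symmetry gives $\mathbb Ew\ge1$, so $\mathbb E(w-1)^2=O(\eta)$.

For the other two conditions, still conditioned on $i$, reweight the law of $a$ by $w^2/\mathbb Ew^2$. The groups remain independent, and each outcome within a group has its probability multiplied by at most $e$.

**Condition (ii).** Let $n_a$ count the chosen coordinates with $|S_j|>1/(2h_i)$. Truncation is inactive at all other coordinates, so $\mathrm{err}_a(S)\le h_in_a$.

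Under the reweighted law, $n_a$ is a sum of independent indicators. Its mean is at most $e\beta_ik_i$, which is $O(\eta)$ by (12) and (13). Its second moment is therefore $O(\beta_ik_i)$. Since $\beta_ih_i^4=h^4/M$, averaging over $i$ gives
$$\mathbb E_a[w^2\,\mathrm{err}_a(S)^2]\le\frac{Ch^4}{ML}\sum_{i<L}\frac{k_i}{h_i^2}\le\frac{Ch^4T^2}{ML}\le\frac{C\eta}{T^2}.$$
The term involving $\|a\|^4$ is bounded by (12).

**Condition (iii).** Let $u$ be a real unit vector. Under the reweighted law, $a\cdot u$ has variance at most $e\beta_ih_i^2$. The absolute value of its mean is at most
$$\beta_ih_i\sum_j|u_j|\,|\sinh(\operatorname{clip}(h_iS_j))|\le2\beta_ih_i^2\|S\|.$$
By (12), $\mathbb E[w^2(a\cdot u)^2]=O(\eta/T^2)$.

Thus Lemma 9 applies with $O(\eta)$ in place of $\eta$, and $T$ queries do not suffice at the distance in (11). Solving (11) for $T$ gives $Q_\alpha(\epsilon)=\Omega(T_\alpha(\epsilon))$. ∎

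*Proof of Theorem 3.* Fix a small constant $\eta$ and a large $T$. Put $D=\lfloor\sqrt{T/2}\rfloor$, $M=k=D^2$ and $h=\eta/T$, and view vectors in $\mathbb R^M$ as $D\times D$ matrices. Then $5^k\le e^T$, and $S$ is typical exactly when its Frobenius norm is at most $11T$.

Let $a=h\,uv^{\mathsf T}$ for independent uniform $u,v\in\{\pm1\}^D$, and take $g_a(S)=h\,u^{\mathsf T}Sv$. The entrywise $l^1$-norm of $a$ is $hD^2\le\eta/2$, its squared Frobenius norm is at most $\eta^2/T$, and $\mathrm{err}_a=0$. Also $|g_a(S)|\le\eta T$ when all entries of $S$ are at most $2T$ in absolute value.

Let $S$ be typical, with singular values $\sigma_i$. Comparing the moments of signs with those of standard Gaussians gives
$$\mathbb Ew^4=\mathbb Ee^{2h\,u^{\mathsf T}Sv}\le\prod_i(1-4h^2\sigma_i^2)^{-1/2}=1+O(\eta^2).$$
Together with $\mathbb Ew\ge1$, this proves (i) and (ii). For a matrix $B$ of Frobenius norm one, $\mathbb E(u^{\mathsf T}Bv)^4\le9$. The Cauchy–Schwarz inequality gives $\mathbb E[w^2h^2(u^{\mathsf T}Bv)^2]=O(\eta^2/T^2)$, which proves (iii). By Lemma 9, $T$ queries do not distinguish $(p,p)$ from the pairs $(p,q_a)$.

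It remains to choose $F$. A $D\times D$ matrix with independent centered entries in $[-2,2]$ has operator norm $O(\sqrt D)$ except with probability $2e^{-D}$ [24, Theorem 4.4.5]. The mean of $x$ under $q_a$ is $\tanh(h)\,uv^{\mathsf T}$, which has operator norm $D\tanh h\le1$. So there is a constant $C_2$ such that $\|x\|_{\rm op}\le C_2\sqrt D$ except with probability $2e^{-D}$ under $q_a$.

Set $F(x)=x/(C_2\sqrt D)$ when this bound holds, and $F(x)=0$ otherwise. By symmetry, $\mathbb E_pF=0$, while
$$\|\mathbb E_{q_a}F\|_{\rm op}\ge\frac{D\tanh h-2De^{-D}}{C_2\sqrt D}=\Omega(h\sqrt D).$$
Hence $s_\alpha(p,q_a)=\Omega(hD^{1/2-1/\alpha})=\Omega(T^{-(3\alpha+2)/(4\alpha)})$. Solving for $T$ proves the theorem. ∎

## 5 Conclusion and open problems

We have determined the worst-case quantum query complexity of $L^\alpha$-closeness testing with bounded test functions, up to a constant factor for each fixed $\alpha$. The bound $O(1/\epsilon)$ for distinguishing equal distributions from far ones extends beyond Hilbert-space distances to all $\alpha<4$. It fails by a factor $\log^{1/4}(1/\epsilon)$ at $\alpha=4$, and the exponent of $1/\epsilon$ approaches the classical value $2$ as $\alpha$ grows.

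Several questions remain.

- Does the robust bound of [1], namely $O(1/(\nu\epsilon))$ queries for distinguishing distance at most $(1-\nu)\epsilon$ from distance at least $\epsilon$, extend to $2<\alpha<4$?
- For matrix-valued test functions and $\alpha>2$, is the larger of the lower bounds in Theorems 2 and 3 tight?
- For which test families can Algorithm 1 be implemented with a gate count close to its query count?
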